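# Logarithmic Regret in Oblivious Common-Reward Multi-Player Bandits: Last-Iterate Stationarity, Exact Constants, and a Necessary and Sufficient Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when independent gradient-bandit learners attain logarithmic regret in the *oblivious common-reward multi-player multi-armed bandit* (OC-MPMAB) of Li, Lai, and Wang. Their global rate requires two analytic certificates, and they verify its logarithmic form only for reward tables with a single nonzero entry. We obtain three results for the same algorithm with a constant stepsize. First, for almost every table and every stepsize below an explicit threshold, the last iterate approaches a strict pure equilibrium at rate $O(1/t)$ in expectation. Second, a suboptimal pure equilibrium with positive reward, even a non-strict one, forces expected regret $T^{1-o(1)}$ at every constant stepsize. Third, when the optimal joint action is unique, this is the only obstruction. In its absence, every stepsize $\eta$ below the threshold gives expected gap $\Theta(1/t)$ and expected regret $\eta^{-1}\sum_i(1-1/K_i)\log T+O(1)$, where player $i$ has $K_i$ arms. Neither gradient dominance nor self-bounding noise is needed.

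## 1 Introduction

The gradient bandit algorithm adjusts a softmax policy using sampled rewards (Williams 1992; Sutton and Barto 2018). For one player with distinct arm means, it converges to the best arm under any constant stepsize (Mei et al. 2024). Its expected regret is logarithmic when the stepsize is small relative to the reward gap (Baudry et al. 2025; Jia and Ouyang 2026).

These results use the fact that the best arm never changes. That fact is lost when several learners, unaware of one another, receive one shared reward. Li, Lai, and Wang (2026) introduced this setting as the OC-MPMAB. They bound the average expected squared gradient by $O(T^{-1/2})$, exhibit coordination traps, and bound the regret under certificates for gradient dominance and self-bounding noise. The noise certificate, however, degenerates near the optimum. As Section 5.3 shows, their regret bound is of order at least $T/\log T$ as soon as one neighbor of the optimal joint action has positive reward.

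We replace the certificates by an analysis of how the policy moves between pure joint actions. Once the policy is nearly pure, sampling noise separates the times at which different players change arms. The process then follows a path of unilateral improvements with high probability. Moment bounds on the duration of each move turn this description into rates in expectation.

Our contributions are the following.

- We prove a last-iterate rate of $O(1/t)$ in $L^p$ whenever all pure equilibria with positive reward are strict. For small constant stepsizes, the expected squared gradient is then $O(1/t^2)$ (Theorem 1).
- We show that any suboptimal pure equilibrium with positive reward rules out every polynomial rate for the optimality gap (Proposition 2).
- For tables with a unique optimum, we prove that the absence of such an equilibrium is necessary and sufficient for logarithmic regret, and we determine the regret up to an additive constant (Theorem 2). For positive tables, the stepsize condition does not involve the number of players.

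**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\mathbb E_t$ for expectation given the history before round $t$. Positive constants $c,C$ and implied constants may change between occurrences. They may depend on the table, the stepsize, and the parameters fixed in a statement, but not on time or on the starting state.

## 2 OC-MPMAB Model

### 2.1 System Model

Player $i\in\{1,\dots,N\}$ has an arm set $\mathcal A_i$ of size $K_i\ge2$. Put $\mathcal A=\prod_i\mathcal A_i$, $K=\max_iK_i$, and $d=\sum_iK_i$. Each joint action, or *profile*, $a\in\mathcal A$ has a reward distribution on $[0,1]$ with mean $r(a)$. In round $t$ the players choose $a_t=(A_{1,t},\dots,A_{N,t})$, and all receive the same sample $R_t$ from its distribution. We assume $J^\star=\max_ar(a)>0$. A profile is *positive* if its mean is positive, and $r_{\min}$ is the least positive mean.

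A *deviation* from a profile $v$ is a pair $f=(i,x)$ with $x\ne v_i$. It leads to the *neighbor* $v^f=(x,v_{-i})$ and has gain $\delta_f=r(v^f)-r(v)$. It is *improving* if $\delta_f>0$. Let $\delta(v)=\max_f\delta_f$. Then $v$ is an *equilibrium* if $\delta(v)\le0$, and a *strict* one if $\delta(v)<0$. A *trap* is an equilibrium with $0<r(v)<J^\star$.

Our results are stated in terms of

$$
\Delta=\min_{v:\,r(v)>0}|\delta(v)|,\qquad
\kappa=\sum_{i=1}^N\Big(1-\frac1{K_i}\Big),\qquad
\eta_\star=\begin{cases}2\Delta/K&\text{if all profiles are positive,}\\ \min\{2\Delta/K,\ 1/(5Nd)\}&\text{otherwise.}\end{cases}
$$

The margin $\Delta$ is positive exactly when every positive equilibrium is strict. This holds for almost every table, and it permits ties elsewhere in the table.

### 2.2 Gradient Bandit Algorithm for Each Player

Fix a stepsize $\eta>0$ and start from $H_{i,1}=0$. Player $i$ independently samples $A_{i,t}$ from $\pi_{i,t}(x)=e^{H_{i,t}(x)}/Z_{i,t}$, where $Z_{i,t}=\sum_ye^{H_{i,t}(y)}$, and updates

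$$
H_{i,t+1}(x)=H_{i,t}(x)+\eta g_{i,t}(x),\qquad g_{i,t}(x)=R_t\big(\mathbf 1\{A_{i,t}=x\}-\pi_{i,t}(x)\big).
$$

Each player's preferences always sum to zero. Let $J$ be the mean reward under the product policy, and let $Q_i(x)$ be the mean reward given that player $i$ plays $x$. Then

$$
\mathbb E_t\,g_i(x)=\pi_i(x)(Q_i(x)-J)=\partial J/\partial H_i(x).
$$

The expected gap is $d_t=J^\star-\mathbb EJ_t$. The regret $\operatorname{Reg}(T)=\sum_{t\le T}(J^\star-r(a_t))$ has expectation $\sum_{t\le T}d_t$.

For $f=(i,x)$ we abbreviate $\pi_i(x),Q_i(x),g_i(x),H_i(x)$ to $\pi_f,Q_f,g_f,H_f$. The lemmas and Proposition 1 start the Markov chain at time $0$ from arbitrary zero-sum preferences. We apply them at stopping times using the strong Markov property.

## 3 Passage Between Pure Policies

Define

$$
\varepsilon^v=\sum_i(1-\pi_i(v_i)),\qquad \varepsilon=\min_{v\text{ positive}}\varepsilon^v,\qquad \tau_n=\inf\{t\ge0:\varepsilon_t\le1/n\}.
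$$

Fix $\omega\in(0,1/4]$ such that distinct elements of $\{0\}\cup r(\mathcal A)$ differ by at least $2\omega$. Let $U_v=\{\varepsilon^v\le\omega\}$, and let $\sigma_v$ be the first time the policy is outside $U_v$. For positive $v$, we have $\varepsilon=\varepsilon^v$ on $U_v$.

With $\alpha=1-1/K$, define the *cost* and the *scale* by

$$
\mathcal C_t=\sum_{0\le s<t}\varepsilon_s^\alpha,\qquad Y=\max_{i,x}u_i(x)^{K_i}\ge1,\quad\text{where }u_i(x)=e^{-H_i(x)}.
$$

The scale will control the time needed to revive a neglected arm, and the cost controls the growth of the scale.

**Lemma 1.** *Let $\bar\eta=e^\eta-1$, let $v$ be any profile, and let $f=(i,x)$ be a deviation from $v$.*

*(a) We have $|J-r(v)|\le\varepsilon^v$, $|Q_f-r(v^f)|\le\varepsilon^v$, and $|\nabla J|\le2\varepsilon^v$. Moreover, $\mathbb E_t|g_f|\le2\pi_f$ and $\pi_f(1-\pi_f)^2Q_f^2\le\mathbb E_tg_f^2\le\pi_f(1-\pi_f)$.*

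*(b) One round multiplies the odds $o_f=\pi_f/\pi_i(v_i)$ by a factor in $[e^{-2\eta\varepsilon^v},e^{2\eta}]$. If player $i$ plays $v_i$, the factor is at most $e^{-\eta R(1-\pi_i(v_i))}$. Both $1/\varepsilon^v$ and $1/\varepsilon$ grow by at most a constant $C_0$ per round.*

*(c) We have $1/Z_i\le(\varepsilon^v)^{1-1/K_i}$, $Z_i\le K_i\max_yu_i(y)^{K_i-1}$, and $u_{i,t+1}(y)\le u_{i,t}(y)+\bar\eta/Z_{i,t}$.*

*(d) If $Y_0\le m$, then $Y_t\le Cm(1+t/m+m^{\alpha-1}\mathcal C_t)^K$, with $C$ independent of $m$.*

*Proof.* Part (a) follows from $R\in[0,1]$, a union bound, and Jensen's inequality.

For (b), the increment of $\log o_f$ is $\eta R(\mathbf 1\{A_i=x\}-\pi_f-\mathbf 1\{A_i=v_i\}+\pi_i(v_i))$, which gives the stated factors. If $O$ is the sum of the odds of player $i$, then $1-\pi_i(v_i)=O/(1+O)$. Hence $\varepsilon^v_{t+1}\ge\varepsilon^v_te^{-2\eta\varepsilon^v_t}$, and $\varepsilon^v\le N$ gives the last claim.

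For (c), the zero-sum property gives $Z_i^{-K_i}=\prod_y\pi_i(y)$ and $e^{H_i(y)}=\prod_{y'\ne y}u_i(y')$. One round multiplies $u_i(y)$ by at most $e^{\eta\pi_i(y)}\le1+\bar\eta\pi_i(y)$, and $u_i(y)\pi_i(y)=1/Z_i$.

For (d), insert $1/Z_i\le m^{1/K_i-1}(1+(m\varepsilon)^\alpha)$ into (c), sum over time, and raise to the power $K_i$. ∎

The next proposition says that a nearly pure policy is unlikely to move anywhere except to a better profile. It holds for every table and every stepsize.

**Proposition 1 (Improving passage).** *Let $v$ be positive, $B\ge1$, and $\beta>0$. There is $C$ such that, for every $n\ge C$ and every start with $\varepsilon^v_0\le1/n$, the following hold together with probability at least $1-\beta$:*

*(a) $\tau_{Bn}<\infty$ and $\mathcal C_{\tau_{Bn}}\le Cn^{1-\alpha}$;*

*(b) if $\sigma_v\le\tau_{Bn}$, then $v$ is not an equilibrium, and $J_t\ge r(v)+1/C$ for all $t\in[\sigma_v,\tau_{Bn}]$.*

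*Proof sketch.* Either the policy moves closer to $v$, or one improving deviation becomes much likelier than all other deviations together. In the second case, its player switches arms before any other deviation is sampled, and we repeat the argument at the better profile. Appendices A.1 and A.2 contain the full proof.

## 4 Last-Iterate Stationarity

To obtain rates in expectation, we must also control the paths on which Proposition 1 fails. The next two lemmas assume $q\ge1$ and $q\eta<\eta_\star$. Put $J_{\rm low}=r_{\min}(4d)^{-N}$.

**Lemma 2 (Approach).** *There is $C$ such that $\|\tau_n+Y_{\tau_n}\|_q\le Cn$ whenever $J_0\ge J_{\rm low}$ and $Y_0\le n$.*

**Lemma 3 (Exit).** *Let $\omega$ be sufficiently small. For every positive $v$ and every start in $U_v$,*

$$
\|(\sigma_v+Y_{\sigma_v})\mathbf 1\{\sigma_v<\infty\}\|_q\le CY_0 .
$$

*If $v$ is not an equilibrium, then $\sigma_v<\infty$ almost surely. If $v$ is an equilibrium, then $\|\varepsilon^v_t\mathbf 1\{\sigma_v>t\}\|_q\le C/t$ for all $t\ge1$.*

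These lemmas are proved in Appendices A.3 and A.4.

**Theorem 1 (Last-iterate rate).** *Suppose $\Delta>0$, $p\ge1$, and $0<\eta<\eta_\star/p$. The policy converges almost surely to a random strict equilibrium $a_\infty$, and for all $t\ge1$,*

$$
\mathbb E\big[(\varepsilon_t^{a_\infty})^p\big]\le Ct^{-p},\qquad \mathbb E\,|\nabla J(H_t)|^p\le Ct^{-p}.
$$

*Moreover,*

$$
\mathbb E[\operatorname{Reg}(T)]=T\,\mathbb E[J^\star-r(a_\infty)]+\frac\kappa\eta\log T+O(1).
$$

*Proof sketch.* Divide the trajectory into cycles, each consisting of an approach to a profile and an exit from its neighborhood. By Lemmas 2 and 3, the moments of the elapsed time grow at most exponentially in the number of cycles. By Proposition 1, late cycles improve the reward with probability tending to one, so the number of cycles has a superexponentially small tail. The regret expansion follows from the drift of $\sum_i\log Z_i$. Appendix A.5 contains the full proof.

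For $p=2$, the expected squared gradient of the last iterate is $O(t^{-2})$. The corresponding bound of Li, Lai, and Wang (2026, Theorem 1), which holds for all tables, is $O(T^{-1/2})$ for the time average and uses a stepsize tuned to $T$.

## 5 Verifiable Structural Global Convergence

### 5.1 Why Traps Preclude Polynomial Rates

A trap need not be strict to obstruct fast learning.

**Proposition 2 (Trap obstruction).** *If the table has a trap, then for every $\eta>0$ and $\zeta>0$ there is $c>0$ such that $d_t\ge ct^{-\zeta}$ for all $t\ge1$.*

*Proof.* Let $v$ be a trap. Apply Proposition 1 with $B=2$ and $1-\beta=2^{-\zeta}$. There is $k_0$ such that, for $k\ge k_0$, a policy with $\varepsilon^v\le2^{-k}$ reaches $\varepsilon^v\le2^{-k-1}$ before leaving $U_v$ with probability at least $2^{-\zeta}$.

By Lemma 1(b), playing $v$ with reward at least $r(v)/2$ in sufficiently many initial rounds gives $\varepsilon^v_{t_0}\le2^{-k_0}$ at a fixed time $t_0$. This event has positive probability. Hence, with probability at least $c2^{-k\zeta}$, the policy stays in $U_v$ from $t_0$ until $\varepsilon^v\le2^{-k}$.

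Lemma 1(b) also gives $1/\varepsilon^v_s\le Ct$ for $s\le t$. Taking $k=\lceil\log_2(2Ct)\rceil$ therefore yields $\Pr(\pi_t\in U_v)\ge ct^{-\zeta}$ for large $t$. On $U_v$ the gap is at least $\omega$. The remaining values of $t$ are covered by decreasing $c$, since $d_t>0$. ∎

### 5.2 Structural Global Rate and Regret

We can now state the main result. Its condition is checked by comparing each table entry with its neighbors.

**Theorem 2 (Characterization of logarithmic regret).** *Suppose the optimal profile is unique or, more generally, that no two optimal profiles are neighbors.*

*(a) If the table has no trap, then $\eta_\star>0$, and every constant stepsize $\eta\in(0,\eta_\star)$ gives*

$$
\frac ct\le d_t\le\frac Ct\quad(t\ge1),\qquad
\mathbb E[\operatorname{Reg}(T)]=\frac1\eta\sum_{i=1}^N\Big(1-\frac1{K_i}\Big)\log T+O(1).
$$

*(b) If the table has a trap, then every constant stepsize gives $\mathbb E[\operatorname{Reg}(T)]=T^{1-o(1)}$.*

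*Proof.* Part (b) follows from Proposition 2. In (a), every positive equilibrium is optimal and hence strict, so $\Delta>0$. Theorem 1 applies with $p=1$. Its limit $a_\infty$ is a strict equilibrium, hence positive, hence optimal. This gives the regret formula and $d_t\le\mathbb E\varepsilon^{a_\infty}_t\le C/t$.

For the lower bound, let $v$ be a most likely profile in round $t$, so that $\pi_t(v)\ge1/|\mathcal A|$. If $v$ is suboptimal, then $J^\star-J_t\ge c$. Otherwise each neighbor $v^f$ is suboptimal and has probability at least $\pi_{f,t}/|\mathcal A|$. Then $J^\star-J_t\ge c\varepsilon_t^v\ge c/t$ by Lemma 1(b). ∎

### 5.3 Explicit Verifiable Classes

We compare Theorem 2 with Theorem 2 of Li, Lai, and Wang (2026), which uses two certificates:

- $\lambda_\star(z)$ is the infimum of $|\nabla J|^2/(J^\star-J)^2$ over suboptimal policies giving each arm of an optimal profile $a^\star$ probability at least $z$.
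- $M_{\rm all}(z)$ is the supremum of $\mathcal V/|\nabla J|^2$ over policies giving every arm probability at least $z$. Here $\mathcal V=\mathbb E_{a\sim\pi}[r(a)\sum_i|\mathbf e_{a_i}-\pi_i|^2]$, and $\mathbf e_x$ is a unit vector.

For stepsizes $\gamma_t$ with sum $\Gamma_T$, put $z=e^{-2\Gamma_T}/K$. Their theorem requires $\gamma_t\le1/(2dM_{\rm all}(z))$, and its regret bound is no smaller than $T/(d_1^{-1}+\lambda_\star(z)\Gamma_T)$.

**Sparse tables.** If $a^\star$ is the only positive profile, then there is no trap and $\Delta=J^\star$. Theorem 2 allows $\eta<\min\{2J^\star/K,1/(5Nd)\}$. The earlier logarithmic bound requires $\eta\le J^\star K^{-N}/(2d)$, which is exponentially small in $N$.

**All other trap-free tables with a unique optimum.** An improving path from a positive suboptimal profile ends at $a^\star$, so $a^\star$ has a positive neighbor. At the policy giving probability $z$ to every deviation from $a^\star$, we then have $\mathcal V\ge cz$ and $|\nabla J|^2\le Cz^2$. Thus $M_{\rm all}(z)\ge c/z$, and the stepsize condition forces $\Gamma_T\le CTe^{-2\Gamma_T}$. Hence $\Gamma_T=O(\log T)$.

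Evaluating at the uniform policy gives $\lambda_\star(z)\le C$. The earlier bound is therefore $\Omega(T/\log T)$ for every admissible schedule, whereas Theorem 2 gives $O(\log T)$. This applies in particular to the dense locally dominant tables of Li, Lai, and Wang, for which $\Delta$ is at least the dominance margin.

**Gradient dominance is neither necessary nor sufficient.** The table

$$
r=\frac15\begin{pmatrix}5&1&4\\1&2&3\end{pmatrix}
$$

has the suboptimal stationary policy $\pi_1=(\frac15,\frac45)$, $\pi_2=(\frac15,\frac45,0)$, so $\lambda_\star(z)=0$ for $z\le1/5$. It has no trap, and its expected regret is $\frac7{6\eta}\log T+O(1)$ for every $\eta<2/15$.

Conversely, for $N\ge2$ the table $r(a)=\frac12+\frac12\mathbf 1\{a=a^\star\}$ has the same $\lambda_\star$ as a sparse table. Every profile differing from $a^\star$ in two coordinates is a trap, so its expected regret is $T^{1-o(1)}$.

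## 6 Related Work

**Oblivious common-reward bandits.** The model, the gradient identity, and the identification of coordination traps as an obstruction are due to Li, Lai, and Wang (2026). They prove trapping for strict traps and block tables under diminishing stepsizes. We treat all traps under constant stepsizes and prove the converse.

**Common-interest games.** Finite improvement paths go back to Monderer and Shapley (1996). Zhang et al. (2022) analyze softmax gradient play with exact gradients. Their unregularized rates assume isolated stationary points and contain a trajectory-dependent constant. Héliou, Cohen, and Mertikopoulos (2017) prove convergence of exponential weights with bandit feedback and vanishing stepsizes. Giannou et al. (2022) obtain local rates for policy gradient near stable equilibria. Theorem 1 is global and includes every sample path in the expectation.

**Policy gradients and gradient bandits.** For one player, Baudry et al. (2025) show that a constant stepsize must shrink with the gap and with the number of arms to avoid polynomial regret. Lattimore (2026) bounds the regret with a horizon-dependent stepsize. Jia and Ouyang (2026) remove that dependence, and their diffusion threshold at unit variance also has the form $2\Delta/K$. These analyses rely on a fixed best arm. The use of $e^{-H}$ together with the conserved sum of preferences in Lemma 1(c) follows the last two papers. The speed limit in Lemma 1(b) is a version of the committal-rate bound of Mei et al. (2021). The emergence of a single dominant deviation in Lemma 4 is analogous to monopoly in strongly reinforced urns (Davis 1990).

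## 7 Conclusion

For an OC-MPMAB with a unique optimum, independent gradient-bandit learners attain logarithmic expected regret at some constant stepsize exactly when the table has no trap. Below an explicit stepsize threshold, the leading coefficient depends only on the stepsize and the numbers of arms. Three questions remain. We do not quantify the table-dependent constants in the gap bounds or the additive regret term. We do not show that $\eta_\star$ is the largest admissible threshold. Finally, the upper bounds do not cover tables in which two optimal profiles are neighbors.

## A Omitted Proofs

We repeatedly use that a reward in $[0,1]$ with mean $r$ is at least $r/2$ with probability at least $r/2$.

### A.1 Selection and Switching

A deviation $f$ from $v$ is *$M$-dominant* if $\varepsilon^v-\pi_f\le\pi_f/M$.

**Lemma 4 (Selection).** *Let $v$ be positive, $M\ge1$, and $\beta>0$. There is $C$ with the following property. Suppose $n\ge C$ and $\varepsilon_0^v\le1/n$. Let $\tau$ be the first time at which $\varepsilon^v\le1/(Mn)$ or some improving deviation is $M$-dominant. With probability at least $1-\beta$,*

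$$
\tau<\infty,\qquad \mathcal C_\tau\le Cn^{1-\alpha},\qquad\max_{t\le\tau}\varepsilon^v_t\le C/n .
$$

*Proof.* Call $L_t=\sum_{s<t}\varepsilon_s^v$ the *clock*, and put $\xi_{f,t}=H_{f,t}-H_{f,0}$. We first choose a large clock budget $\Lambda$ and then take $n$ large depending on $\Lambda$. Implied constants in this proof do not depend on $\Lambda$.

Until the clock reaches $\Lambda$, the total variation $V$ of all the $\xi_f$ has mean at most $2\eta(\Lambda+N)$, by Lemma 1(a). Every preference moves by at most $V$, so $\varepsilon^v\le e^{2V}/n$. Thus, outside probability $1/\Lambda$, we have $\varepsilon^v\le C_1/n$ up to and including that time, where $C_1=e^{4\eta\Lambda(\Lambda+N)}$.

Let $\bar\tau$ be the minimum of $\tau$ and the first time that $L_t\ge\Lambda$ or $\varepsilon^v_t>C_1/n$. Then $L_{\bar\tau}\le\Lambda+1$ and $\bar\tau\le Mn(\Lambda+1)$. It suffices to prove

$$
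\Pr(L_{\bar\tau}\ge\Lambda)=O(\Lambda^{-1/5}).\tag{1}
$$

Indeed, outside the two exceptional events we have $\bar\tau=\tau$ and $\mathcal C_\tau\le(Mn)^{1-\alpha}\Lambda$.

*Step 1: no preference falls far.* Put $z_f=n\pi_{f,0}\le1$ and $y_{i,t}=Z_{i,0}/(nZ_{i,t})$. A deviation $f$ of player $i$ then satisfies $\pi_{f,t}=z_fe^{\xi_{f,t}}y_{i,t}$. There are fewer than $d$ deviations, so for some $j\in\{0,\dots,d-1\}$ no $z_f$ lies in $(\Lambda^{-2j-2},\Lambda^{-2j}]$. Call $f$ *large* if $z_f>\Lambda^{-2j}$, and *small* otherwise.

Consider a time $t<\bar\tau$ before which no small deviation has been sampled. All small deviations then have $\xi_{f,t}\le0$. For each player $i$ there are two cases.

- Some large deviation $f$ of player $i$ has $\xi_{f,t}>0$. Then $y_{i,t}\le\pi_{f,t}/z_f\le\Lambda^{2j}\varepsilon^v_t$.
- All deviations of player $i$ have $\xi_{f,t}\le0$. Then $H_{i,t}(v_i)\ge H_{i,0}(v_i)$, so $Z_{i,t}\ge Z_{i,0}/2$ and $y_{i,t}\le2/n\le2M\varepsilon_t^v$.

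Hence $y_{i,t}$ sums to at most $4M\Lambda^{2j+1}$ over these times. At these times each small deviation has $\pi_{f,t}\le\Lambda^{-2j-2}y_{i,t}$. The probability that any small deviation is sampled before $\bar\tau$ is therefore at most $4dM/\Lambda$. If none is sampled, Lemma 1(c) gives, for all $f$ and all $t\le\bar\tau$,

$$
e^{-\xi_{f,t}}\le1+\bar\eta z_f\sum_{s<t}y_{i,s}\le1+4\bar\eta M\Lambda^{2d}.
$$

For large $\Lambda$, this implies $\xi_{f,t}\ge-b$, where $b=\Lambda^{1/5}$.

*Step 2: non-improving deviations use little of the clock.* Suppose $\delta_f\le0$. Let $\tau_f$ be the minimum of $\bar\tau$ and the exit time of $\xi_f$ from $[-b,b^2]$. Before $\tau_f$, the drift of $\xi_f$ is at most $2\eta\pi_fC_1/n$, so $\mathbb E\xi_{f,\tau_f}\le1$ for large $n$. Since $\xi_{f,\tau_f}\ge-b-\eta$, an upward exit has probability $O(1/b)$.

By Lemma 1(a), the drift of $(b^2+1-\xi_f)^2$ before $\tau_f$ is at least

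$$
\pi_f\big(2\eta|\delta_f|+\eta^2r(v^f)^2-o(1)\big)\qquad(n\to\infty).
$$

Because $|\delta_f|+r(v^f)=r(v)>0$, this is at least $c\pi_f$ with $c$ independent of $\Lambda$. Thus $\mathbb E\sum_{t<\tau_f}\pi_{f,t}=O(b^4)$. Combining Markov's inequality with Step 1, the non-improving deviations contribute less than $\Lambda/4$ to $L_{\bar\tau}$, outside probability $O(\Lambda^{-1/5})$.

*Step 3: improving deviations produce a dominant one.* Call a time *favorable* if the improving deviations carry at least half of $\varepsilon^v$. On the event of Step 2, unfavorable times contribute less than $\Lambda/2$ to $L_{\bar\tau}$.

At a favorable time before $\bar\tau$, write $s=\varepsilon^v$ and pick an improving $f$ with $\pi_f\ge s/(2d)$. Fix an integer $k$ and put $m=\lfloor e^{-2\eta k}/(2s)\rfloor$. Consider the event that exactly $k$ of the next $m$ rounds have profile $v^f$ and reward at least $r(v^f)/2$, while the others have profile $v$.

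Along each such path, Lemma 1(b) gives $\varepsilon^v\le2se^{2\eta k}\le1/m$. So the clock advances by at most $1$, and $\pi_f\ge cs$ throughout. For small $s$, the event therefore has probability at least

$$
\binom mk(cs)^k(1-1/m)^m\ge c_k>0.
$$

For every $f'\ne f$, the quantity $\log(o_{f'}/o_f)$ falls by at least $\eta r(v^f)/4$ in each $v^f$-round. It rises by at most $2\eta\varepsilon^v$ in each other round. Choosing $k$ large in terms of $M$, the table, and $\eta$ makes $f$ $M$-dominant on this event.

Start a trial at the first favorable time, and end it once the clock has advanced by more than $1$. Start the next trial at the next favorable time, and so on. Each trial begun before $\bar\tau$ is the last such trial with conditional probability at least $c_k$, and it contributes at most $2$ to $L_{\bar\tau}$. Favorable times thus contribute at most $2/c_k$ in expectation. Markov's inequality proves (1). ∎

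**Lemma 5 (Switching).** *Let $v$ be positive, let $f=(i,x)$ be improving, let $w=v^f$, and let $\beta>0$. There are $M,C$ with the following property. Suppose $f$ is $M$-dominant at time $0$ and $\pi_{f,0}=1/m$ with $m\ge C$. Then there is a finite stopping time $\tau$ such that, with probability at least $1-\beta$,*

$$
\varepsilon^w_\tau\le C/m,\qquad\mathcal C_\tau\le Cm^{1-\alpha},\qquad J_t\ge r(v)+1/C\ \text{ for }\sigma_v\le t\le\tau .
$$

*Proof.* Put

$$
\ell=H_i(x)-H_i(v_i),\qquad h=\pi_i(x)\pi_i(v_i),\qquad\rho=\varepsilon^v-\pi_f .
$$

Both $h_0$ and $e^{\ell_0}$ lie in $[1/(2m),2/m]$. We choose a large $b$, then $M\ge2$, and then take $m$ large. Constants $C_b$ may depend on $b$ but not on $M$ or $m$. Let $\tau$ be the first $t$ with $\ell_t\notin[\ell_0-b,-\ell_0]$ or $a_{t-1}\notin\{v,w\}$.

While only $v$ and $w$ are played, $1-\pi_j(v_j)$ does not increase for $j\ne i$. For another deviation $f'$ of player $i$, the preference $H_{f'}$ does not increase, and $H_i(x)+H_i(v_i)$ does not decrease. So $\pi_{f'}^2/h=\exp(2H_{f'}-H_i(x)-H_i(v_i))$ does not increase. As $\rho_0\le2h_0/M$, we obtain

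$$
\rho_t\le\frac2M\max\{h_0,\sqrt{h_0h_t}\}\le m^{-1/2}.\tag{2}
$$

It follows that $e^{-|\ell_t|}/8\le h_t\le e^{-|\ell_t|}$. For $t<\tau$ we thus have $h_t\ge e^{-b}h_0/8$, and for large $M$,

$$
\rho_t\le\frac{C_b}M\sqrt{h_0h_t}\le\frac{\delta_fh_t}3 .\tag{3}
$$

Now use $\mathbb E_tg_i(y)=\pi_i(y)\sum_{y'}\pi_i(y')(Q_i(y)-Q_i(y'))$ and $Q_i(x)-Q_i(v_i)\ge\delta_f-2\rho$. Before $\tau$, the increment $D=\ell_{t+1}-\ell_t$ satisfies $|D|\le2\eta$ and

$$
\mathbb E_tD\ge\eta(2\delta_fh-3\rho)\ge\eta\delta_fh,\qquad\mathbb E_tD^2\le2\eta^2(2h+\rho)\le6\eta^2h .
$$

Take $\lambda=\delta_f/(12\eta)$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$
\mathbb E_te^{-\lambda\ell_{t+1}}\le e^{-\lambda\ell_t}(1-\delta_f^2h_t/24)\qquad(t<\tau).\tag{4}
$$

By the maximal inequality, $\ell$ falls by $b$ between a given stopping time and $\tau$ with probability at most $e^{-\lambda b}$. Summing (4) from the first visit of $\ell$ to $[k,k+1)$ gives $\mathbb E\sum_{t<\tau}h_t\mathbf 1\{\ell_t\in[k,k+1)\}\le C$ for each integer $k$. Therefore, for fixed $\gamma\in[0,1)$,

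$$
\mathbb E\sum_{t<\tau}h_t^\gamma\le C\sum_{|k|\le|\ell_0|+b+1}e^{(1-\gamma)|k|}\le C_bm^{1-\gamma}.
$$

We use this bound three times.

- With $\gamma=0$, it shows that $\tau$ is finite.
- With $\gamma=1/2$ and (3), it shows that a profile outside $\{v,w\}$ is played before $\tau$ with probability at most $\mathbb E\sum_{t<\tau}\rho_t\le C_b/M$.
- With $\gamma=\alpha$ and Markov's inequality, it gives the cost bound outside probability $\beta/3$, since $\varepsilon\le\min\{\pi_i(x),\pi_i(v_i)\}+\rho\le4h$.

Choose $b$ and $M$ so that $2e^{-\lambda b}\le\beta/3$ and $C_b/M\le\beta/3$. Exclude the two events above, as well as a fall of $\ell$ by $b$ after time $0$ or after $\sigma_v$. Then $\ell_\tau>-\ell_0$, so $\pi_{i,\tau}(v_i)\le2/m$, and (2) yields $\varepsilon^w_\tau\le C/m$.

At time $\sigma_v$ we have $\pi_f\ge\omega/2$, so $\ell\ge\log(\omega/2)-b$ on $[\sigma_v,\tau]$. Hence $\pi_f\ge1/C_b$ there. The inequality $J\ge r(v)+\pi_f\delta_f-\rho$ and (2) complete the proof. ∎

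### A.2 Proof of Proposition 1

We use downward induction on $r(v)$, simultaneously for all $B$ and $\beta$. Choose $M\ge B$ large enough for Lemma 5 to hold, with failure probability $\beta/3$, for every improving deviation from $v$. Apply Lemma 4 with failure probability $\beta/3$. For large $n$, the policy remains in $U_v$ during this stage.

If the stage ends with $\varepsilon^v\le1/(Mn)$, both claims hold. This is the only possible ending when $v$ is an equilibrium, which also starts the induction.

Otherwise an improving $f$ is $M$-dominant, and $1/(2Mn)\le\pi_f\le C/n$. Lemma 5 leads to a state with $\varepsilon^w\le C'/n$, where $w=v^f$ and $C'\ge1$. Apply the induction hypothesis to $w$, with $(n,B,\beta)$ replaced by $(n/C',BC',\beta/3)$. This third stage ends with $\varepsilon\le1/(Bn)$. Throughout it, $J\ge r(w)-\omega\ge r(v)+\omega$.

Each of the three stages costs $O(n^{1-\alpha})$, and $\tau_{Bn}$ occurs no later than the end of the third. This proves (a). The bounds on $J$ in the last two stages prove (b). ∎

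### A.3 Proof of Lemma 2

We need two classical moment bounds. The first is due to Khas'minskii (1959), and the second follows Aspandiiarov, Iasnogorodski, and Menshikov (1996).

**Lemma 6.** *Let $w_t\ge0$ be adapted.*

*(a) If $\mathbb E_t\sum_{s\ge t}w_s\le A$ for all $t$, then $\mathbb E(\sum_tw_t)^k\le k!A^k$ for all integers $k\ge1$.*

*(b) Let $\theta\ge1$, let $\sigma$ be a stopping time, and let $X_t>0$ be adapted with $X_0$ deterministic. If $\mathbb E_tX_{t+1}^\theta\le X_t^\theta-cw_tX_t^{\theta-1}$ for $t<\sigma$, then $\|\sum_{t<\sigma}w_t\|_\theta\le\theta X_0/c$.*

*Proof.* For (a), bound the power by $k!\sum_{t_1\le\dots\le t_k}w_{t_1}\cdots w_{t_k}$ and condition successively. For (b), the conditional $L^\theta$ norm of $X_{t+1}$ is at most $X_t-cw_t/\theta$. By Minkowski's inequality, $(X_t+\frac c\theta\sum_{s<t}w_s)^\theta$ stopped at $\sigma$ is a supermartingale. ∎

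*Step 1: cost away from zero reward.* Let $\mathcal C'_t=\sum_{s<t}\varepsilon_s^\alpha\mathbf 1\{J_s\ge J_{\rm low}\}$. We claim that, uniformly over starting states and $n\ge1$,

$$
\|\mathcal C'_{\tau_n}\|_k+\|\mathcal C'_{\lceil n\rceil}\|_k\le C_kn^{1-\alpha}\qquad\text{for every }k\ge1.\tag{5}
$$

Let $F(n)$ be the supremum of $\mathbb E\mathcal C'_{\tau_n}$ over starting states. Whenever $J\ge J_{\rm low}$, some positive profile $a$ has probability at least $J_{\rm low}/|\mathcal A|$. By Lemma 1(b), repeatedly playing $a$ with reward at least $r(a)/2$ never lowers this probability. It also achieves $\varepsilon\le1/n$ in a number of rounds bounded in terms of $n$. Repeated trials show that $F(n)<\infty$.

Apply Proposition 1 with $B=4^K$ and $\beta=1/2$. After $\tau_n$, run until $\tau_{Bn}$ or until the cost bound of that proposition is exceeded, and restart in the latter case. For large $n$ this gives

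$$
F(Bn)\le F(n)+Cn^{1-\alpha}+\tfrac12F(Bn).
$$

Since $B^{1-\alpha}=4>2$, iteration and the monotonicity of $F$ give $F(n)\le Cn^{1-\alpha}$.

For an integer $n\ge2$, let $F'(n)\le Nn$ be the supremum of $\mathbb E\mathcal C'_n$. After $\tau_n$, the nearest profile is played $n$ times in a row with probability at least $(1-1/n)^n\ge1/4$. During such a run, $\varepsilon\le1/n$. Restarting after an interruption gives

$$
F'(n)\le F(n)+n^{1-\alpha}+\tfrac34F'(n).
$$

Lemma 6(a) now proves (5).

*Step 2: excursions below $J_{\rm low}$.* Put $\theta=Kq$. We show that $\|\mathcal C_{\tau_n}\|_\theta\le Cn^{1-\alpha}$. If all profiles are positive, then $\mathcal C'=\mathcal C$ and this follows from (5). Otherwise $\eta<1/(5Nd)$ and $\theta\eta<1/(5N)$.

Suppose $J<J_{\rm low}$. The vector $\mathbf b=\nabla\log J$ has coordinates $\mu_i(x)-\pi_i(x)$, where the $\mu_i$ are the marginals of $\mu(a)=\pi(a)r(a)/J$. Every positive profile has probability below $(4d)^{-N}$, so it contains an arm of probability below $1/(4d)$. The coordinates of $\mathbf b$ on all such arms therefore sum to at least $3/4$. Hence $1/(2d)\le|\mathbf b|^2\le2N$.

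In the expression

$$
\log J=\log\sum_ar(a)e^{\sum_iH_i(a_i)}-\sum_i\log Z_i,
$$

the first term is convex in $H$. Apply Hoeffding's lemma to each $\log Z_i$, noting that $\eta g_i$ has range at most $2\eta R$. This gives

$$
\log J_{t+1}-\log J_t\ge\eta\langle\mathbf b,g\rangle-N\eta^2R/2\ge\eta X,\qquad X=\langle\mathbf b,g\rangle-R|\mathbf b|^2/4 .
$$

Here $\mathbb E_tX=\frac34J|\mathbf b|^2$ and $|X|\le\frac54\sqrt{2N}R|\mathbf b|$. Thus $|\theta\eta X|\le1/2$, and

$$
\mathbb E_t(J_t/J_{t+1})^\theta\le1-\theta\eta J_t|\mathbf b|^2\Big(\frac34-\frac{25}8N\theta\eta\Big)\le1-cJ_t .
$$

One round changes $J$ by a factor of at most $e^{2\eta N}\le2$, so every excursion below $J_{\rm low}$ starts with $J\ge J_{\rm low}/2$. By Lemma 6(b), applied to $1/J_t$ with $w_t=1$, its length has conditional $L^\theta$ norm at most $C$.

In the round preceding an excursion, $J_{\rm low}\le J\le r_{\min}/4$, and hence $\varepsilon\ge r_{\min}/2$. So the number $\nu$ of excursions begun before $\tau_n$ is at most $C\mathcal C'_{\tau_n}$. By (5), $\Pr(\nu\ge k)\le\min\{1,C(n^{1-\alpha}/k)^{2\theta}\}$. By Minkowski's inequality, the total length of these excursions has $L^\theta$ norm at most

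$$
C\sum_{k\ge1}\Pr(\nu\ge k)^{1/\theta}\le Cn^{1-\alpha}.
$$

Each round costs at most $N$, so the claim follows.

*Step 3: conclusion.* The variable $W=n^{\alpha-1}\mathcal C_{\tau_n}$ is bounded in $L^{Kq}$. Every round before $\tau_n$ costs more than $n^{-\alpha}$, so $\tau_n\le nW$. Lemma 1(d) gives $Y_{\tau_n}\le Cn(1+2W)^K$, which proves Lemma 2. ∎

### A.4 Proof of Lemma 3

Choose $\bar q>q$ with $K\bar q\eta<2\Delta$, and write $\sigma=\sigma_v$ and $n=Y_0$.

Fix real numbers $s_f$ indexed by the deviations of one player. Let $X=s_f$ if that player samples $f$, and $X=0$ if the player follows $v$. Put $\mu=\sum_f\pi_fs_f$, so that $\sum_fs_fg_f=R(X-\mu)$. Since $e^{Ry}\le1+R(e^y-1)$ for $R\in[0,1]$,

$$
\begin{aligned}
\mathbb E_te^{\sum_fs_fg_f}&\le1+e^{-\mu}\sum_f\pi_fQ_f(e^{s_f}-1)+J(e^{-\mu}-1)\\
&=1+\sum_f\pi_f\Big[r(v^f)(e^{s_f}-1)-s_fr(v)+O(|s_f|\varepsilon^v)\Big].
\end{aligned}\tag{6}
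$$

*Case 1: $v$ is not an equilibrium.* Choose $f=(i,x)$ with $\delta_f\ge\Delta$. Put $\theta=K\bar q$, take $s_f=-\theta\eta$, and set the other coefficients to zero. The bracket in (6) is at most $-\theta\eta\Delta+(\theta\eta)^2/2+O(\omega)$, which is negative for small $\omega$. So $u=u_i(x)$ satisfies, on $U_v$,

$$
\mathbb E_tu_{t+1}^\theta\le u_t^\theta(1-c\pi_{f,t})=u_t^\theta-cu_t^{\theta-1}/Z_{i,t}.
$$

By Lemma 6(b), $\Sigma=\sum_{t<\sigma}1/Z_{i,t}$ satisfies $\|\Sigma\|_\theta\le Cn^{1/K_i}$. Lemma 1(c) gives

$$
\sigma\le\Sigma\sup_{t<\sigma}Z_{i,t}\le C(n^{1/K_i}+\Sigma)^{K_i}.
$$

Thus $\|\sigma\|_{\bar q}\le Cn$, and in particular $\sigma$ is finite.

*Case 2: $v$ is an equilibrium.* Every deviation has $r(v^f)\le r(v)-\Delta\le(1-\Delta)r(v)$. For $0<s<2\Delta$, the bound $e^s-1\le s/(1-s/2)$ therefore gives $r(v^f)(e^s-1)<sr(v)$.

The increment of $\bar q\log o_f$ is $\bar q\eta(g_f+\sum_{f'}g_{f'})$, where the sum runs over all deviations of the same player. Its coefficients are $\bar q\eta$ or $2\bar q\eta$, and both lie in $(0,2\Delta)$. For small $\omega$, (6) and $\pi_f\ge o_f/2$ yield, on $U_v$,

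$$
\mathbb E_to_{f,t+1}^{\bar q}\le o_{f,t}^{\bar q}-c\,o_{f,t}^{\bar q+1}.
$$

Let $b_t=\mathbb E[o_{f,t}^{\bar q};\sigma>t]$. Jensen's inequality gives $b_{t+1}\le b_t-cb_t^{1+1/\bar q}$. Hence $b_t^{-1/\bar q}$ grows by at least $c/\bar q$ per round, and $b_t\le Ct^{-\bar q}$. Since $\varepsilon^v\le\sum_fo_f$, this proves the last claim of the lemma.

At time $\sigma$, some $o_f$ exceeds $\omega/d$. The maximal inequality, applied from time $t$, gives $\Pr(t<\sigma<\infty)\le Ct^{-\bar q}$.

*The scale at exit.* Let $E_0=\{\sigma\le n\}$ and $E_j=\{2^{j-1}n<\sigma\le2^jn\}$ for $j\ge1$. In both cases, $\Pr(E_j)\le C2^{-j\bar q}$. Before $\sigma$ we have $J\ge r_{\min}/2\ge J_{\rm low}$, so $\mathcal C_\sigma=\mathcal C'_\sigma$. On $E_j$, Lemma 1(d) therefore gives

$$
\sigma+Y_\sigma\le C2^jn(1+W_j)^K,\qquad W_j=(2^jn)^{\alpha-1}\mathcal C'_{\lceil2^jn\rceil}.
$$

By (5), every moment of $W_j$ is bounded uniformly in $j$ and $n$. Fix $q'\in(q,\bar q)$. Hölder's inequality yields

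$$
\|(\sigma+Y_\sigma)\mathbf 1\{\sigma<\infty\}\|_q\le Cn\sum_{j\ge0}2^j\Pr(E_j)^{1/q'}\le Cn .\qquad∎
$$

### A.5 Proof of Theorem 1

The stepsize inequality is strict, so we may increase $p$ slightly and assume $p>1$. Choose $q>p$ with $q\eta<\eta_\star$, and take $\omega$ as in Lemma 3.

*Step 1: cycles.* Put $S_1=1$ and $n_1=1/\omega$. Given $S_k<\infty$, define:

- $T_k$, the first time $t\ge S_k$ with $\varepsilon_t\le1/n_k$;
- $v_k$, the positive profile with $\varepsilon^{v_k}_{T_k}\le1/n_k$;
- $S_{k+1}$, the first exit from $U_{v_k}$ after $T_k$;
- $n_{k+1}=\max\{2n_k,S_{k+1},Y_{S_{k+1}}\}$, if $S_{k+1}$ is finite.

Once some $S_k$ is infinite, all later ones are set to infinity.

At every finite $S_k$ we have $J\ge J_{\rm low}$. This is automatic for positive tables. Otherwise it follows from $J_1\ge r_{\min}/|\mathcal A|$, from $J\ge r_{\min}/2$ on $U_{v_{k-1}}$, and from the fact that one round at most halves $J$. Lemmas 2 and 3 therefore give

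$$
\mathbb E_{S_k}\big[T_k^q+n_{k+1}^q\mathbf 1\{S_{k+1}<\infty\}\big]\le Cn_k^q,\qquad\text{and hence}\qquad\mathbb E[T_k^q;S_k<\infty]\le C^k.\tag{7}
$$

*Step 2: late cycles improve the reward.* We claim that there are deterministic $\beta_k\to0$ such that, on $\{S_k<\infty\}$,

$$
\Pr\nolimits_{S_k}\big(S_{k+1}<\infty,\ r(v_{k+1})\le r(v_k)\big)\le\beta_k .\tag{8}
$$

Fix $B\ge1$ and $\beta>0$. By (7), the event $\{S_{k+1}<\infty,\ n_{k+1}>Bn_k\}$ has conditional probability at most $CB^{-q}$.

Apply Proposition 1 at time $T_k$ with $n=1/\varepsilon_{T_k}\ge n_k\ge2^k$ and with $B'=(1+C_0)B$ in place of $B$. Let $T'$ be the first time after $T_k$ with $\varepsilon\le1/(B'n)$. Lemma 1(b) gives $T'\ge Bn_k$.

If $S_{k+1}<\infty$ and $n_{k+1}\le Bn_k$, then $S_{k+1}\le T'$ and $n_{k+1}\le B'n$. Hence $S_{k+1}\le T_{k+1}\le T'$. On the event of Proposition 1, for large $k$,

$$
r(v_{k+1})\ge J_{T_{k+1}}-1/n_{k+1}>r(v_k).
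$$

The probability in (8) is thus at most $CB^{-q}+\beta$ for all large $k$, with $C$ the constant in (7). Since $B$ and $\beta$ are arbitrary, the claim follows.

*Step 3: the rate.* The reward cannot increase strictly $|\mathcal A|$ times in a row. By (8),

$$
\Pr(S_{k+|\mathcal A|}<\infty)\le(\beta_k+\dots+\beta_{k+|\mathcal A|-1})\Pr(S_k<\infty).
$$

It follows that $\Pr(S_k<\infty)^{1/k}\to0$. Let $k^*$ be the last index with $S_k<\infty$, and put $a_\infty=v_{k^*}$. By Lemma 3, $a_\infty$ is almost surely an equilibrium, and it is strict because $\Delta>0$. Hölder's inequality and (7) give

$$
\mathbb ET_{k^*}^p\le\sum_kC^{kp/q}\Pr(S_k<\infty)^{1-p/q}<\infty .
$$

Now apply the last claim of Lemma 3 at each $T_k\le t/2$ for which $v_k$ is an equilibrium. This gives

$$
\mathbb E(\varepsilon_t^{a_\infty})^p\le N^p\Pr(T_{k^*}>t/2)+Ct^{-p}\sum_k\Pr(S_k<\infty)\le Ct^{-p}.
$$

The gradient bound follows from Lemma 1(a). Since $p>1$, these moments are summable, so the policy converges almost surely. Because $\varepsilon^{a_\infty}\le N$, we also obtain

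$$
\sum_{t\ge1}\mathbb E(\varepsilon_t^{a_\infty})^2\le C\sum_{t\ge1}t^{-\min\{p,2\}}<\infty.\tag{9}
$$

*Step 4: the regret.* Let $\Psi=\sum_i\log Z_i$, and fix any profile $v$. Multilinearity gives $J=r(v)+\sum_f\pi_f\delta_f+O((\varepsilon^v)^2)$. The first-order term in the drift of $\Psi$ is

$$
\eta\sum_i\langle\pi_i,\mathbb E_tg_i\rangle=-\eta\sum_f\pi_f\delta_f+O((\varepsilon^v)^2).
$$

The Taylor remainder for player $i$ is $\eta^2/2$ times the variance of the coordinates of $g_i$ under an intermediate softmax policy $\tilde\pi_i\le e^{2\eta}\pi_i$. This variance is at most

$$
\sum_{x\ne v_i}\tilde\pi_i(x)(g_i(x)-g_i(v_i))^2\le C\varepsilon^v|g_i|^2,
$$

and $\mathbb E_t|g_i|^2\le2\varepsilon^v$. Consequently,

$$
\mathbb E_t\Psi_{t+1}-\Psi_t=\eta(r(v)-J_t)+O((\varepsilon_t^v)^2).
$$

This estimate holds pointwise for all states and all $v$, so we may substitute $v=a_\infty$. Summing over $t$ and using (9),

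$$
\eta\sum_{t\le T}\mathbb E[r(a_\infty)-J_t]=\mathbb E\Psi_{T+1}+O(1).\tag{10}
$$

It remains to evaluate $\mathbb E\Psi_t$. Lemma 1(c), Jensen's inequality, and $\mathbb E\varepsilon_t\le C/t$ give

$$
\mathbb E\log Z_{i,t}\ge-(1-1/K_i)\log\mathbb E\varepsilon_t\ge(1-1/K_i)\log t-C
$$

and

$$
\mathbb E\log Z_{i,t}\le\log K_i+(K_i-1)\log\Big(1+\bar\eta\sum_{s<t}(\mathbb E\varepsilon_s)^{1-1/K_i}\Big)\le(1-1/K_i)\log t+C .
$$

Hence $\mathbb E\Psi_{T+1}=\kappa\log T+O(1)$. Dividing (10) by $\eta$ and adding $T\,\mathbb E[J^\star-r(a_\infty)]$ proves the regret formula. ∎
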